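# SHORT PROOFS OF STABILITY FOR UNDERDAMPED LANGEVIN DYNAMICS IN DISTRIBUTIONAL MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) found the exact friction–coupling threshold for underdamped Langevin descent–ascent in a bilinear game, and proved exponential convergence of the laws on the stable side. We give a shorter proof. Both directions of the threshold follow from one quadratic form, whose derivative is minus a sum of squares and which is positive definite exactly in the stable regime. Convergence of the laws follows by splitting a Gaussian transition into two steps. The argument needs no spectral analysis and no hypocoercive functional, and it removes the Fisher information from the hypothesis and from the bound. We also reprove that paper's last-iterate guarantee for anchored best responses, replacing its outer-loop analysis by a one-step convexity inequality.

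## 1 Introduction

Mean-field Langevin dynamics are a standard tool for computing mixed equilibria of entropy-regularized games (Domingo-Enrich et al., 2020; Kim et al., 2024). Anonymous (2026), which we call the *source paper*, showed that giving the players inertia can destroy convergence. Its main theorem (Thm. 1 there) concerns a bilinear game with coupling matrix $B$, temperature $\tau$ and frictions $\gamma_x,\gamma_y$. The means are exponentially stable exactly when

$$\tau\gamma_x\gamma_y>\|B\|_{\rm op}^2, \tag{1}$$

and in that case the relative entropy and the Nikaido–Isoda error decay exponentially.

The original proof separates modes by a singular value decomposition, applies the Routh–Hurwitz test to a quartic, and bounds the matrix exponential through a Jordan form. It then treats the fluctuations by an entropy–Fisher hypocoercivity computation. Since the dynamics are linear and (1) is a positivity condition, it is natural to ask:

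*Can the threshold, and the convergence of the laws, be read off from a single energy identity?*

We show that they can. Our contributions are the following.

- We give a quadratic form whose dissipation identity proves that (1) is necessary and sufficient, in all dimensions at once (Lemma 1).
- We bound the entropy of the full dynamics by the norms of two mean flows, those with couplings $B$ and $0$ (Lemma 2). Lemma 1 controls both. This proves the main theorem under a weaker hypothesis (Thm. 1).
- We reprove the guarantee for the anchored scheme, Thm. 3 and Cor. 1 of the source paper, including the sampling estimate it needs (Thm. 2 and Cor. 1).

The proof of the main theorem is Secs. A.1–A.3 and is independent of Sec. 5. We do not revisit the source paper's nonlinear instability example, its outer step size threshold, or its particle discretization.

## 2 Related work

**Second-order game dynamics and circulatory systems.** The only earlier proof of the main theorem that we know is the source paper's. From it we keep the separation of means and fluctuations, the translation identity (4), and the passage from entropy to the Nikaido–Isoda error. In mechanics, the mean equations are called a damped circulatory system, and their stability has a long history (Kirillov & Seyranian, 2005; Kliem & Pommer, 2017). Energies with position–velocity cross terms are a classical tool for such systems, and Askari Hemmat et al. (2020) use Lyapunov functions for second-order bilinear game dynamics. Our step from weak to strict decrease is the argument behind LaSalle's principle (LaSalle, 1960). What we add is the particular form (8), which loses nothing at the threshold.

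**Entropy decay for linear diffusions.** Arnold & Erb (2014) and Monmarché (2015) obtain sharp entropy decay rates for degenerate Ornstein–Uhlenbeck processes through modified Fisher informations and short-time regularization. Citing them would also remove the Fisher information from the main theorem, but would import that analysis. Arnold et al. (2020) identify the $L^2$ propagator norm with the norm of the drift flow. We instead factor a Gaussian contraction through a scalar one. This device is due to Nelson (1973), and Chojnowska-Michalik & Goldys (1996) developed the same viewpoint for nonsymmetric Ornstein–Uhlenbeck semigroups. We do not claim the uncoupled case of Lemma 2 as new.

**Best-response dynamics.** The Lyapunov function $G$ of Sec. 5 and the bound $\mathrm{NI}_\tau\le\tau G$ come from Lascu et al. (2025). Kim et al. (2024) introduced the anchored scheme with overdamped samplers, and the source paper adapts their analysis. We treat the update as a generalized Frank–Wolfe step for a monotone operator, as Chen & Mazumdar (2024) do for smoothed fictitious play in finite dimensions. Our sampling estimate follows Villani (2009), with the twisted gradient of Monmarché (2015, Example 3). The source paper uses the same method there, and we only shorten the calculation.

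## 3 Notation and problem setting

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $D(\cdot\mid\cdot)$ for relative entropy, $\gamma^0$ for the standard Gaussian law, and $g_\tau=\mathcal N(0,\tau I)$. Dimensions are determined by context. Put $H(\mu)=D(\mu\mid\gamma^0)$, and $H(Z)=H(\mathrm{Law}\,Z)$ for a random vector $Z$. If $H(Z)<\infty$, then $Z$ has a finite second moment.

### 3.2 Problem setting

Fix $\tau,\gamma_x,\gamma_y>0$. The players choose $\rho\in\mathcal P_2(\mathbb R^{d_x})$ and $\sigma\in\mathcal P_2(\mathbb R^{d_y})$. The regularized payoff and the Nikaido–Isoda error are

$$E_\tau(\rho,\sigma)=L(\rho,\sigma)+\tau H(\rho)-\tau H(\sigma),\qquad \mathrm{NI}_\tau(\rho,\sigma)=\sup_{\rho',\sigma'}\big[E_\tau(\rho,\sigma')-E_\tau(\rho',\sigma)\big]. \tag{2}$$

We use the basic properties of $D$: it is convex, jointly lower semicontinuous, additive over products, and nonincreasing under a common Markov kernel (data processing).

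The main theorem needs one further textbook fact. If $N\sim\gamma^0$ is independent of $Z$ and $0\le r\le1$, then

$$H\big(rZ+\sqrt{1-r^2}\,N\big)\le r^2H(Z). \tag{3}$$

This is the integrated form of the Gaussian log-Sobolev inequality (Gross, 1975; Bakry et al., 2014, Thm. 5.2.1 and Prop. 5.5.1), which the original proof also takes as known. It concerns only the ordinary reversible Ornstein–Uhlenbeck process.

Finally, $H(Z)$ equals $\frac12\mathbb E|Z|^2$ minus the differential entropy of $Z$, up to a constant. Differential entropy is translation invariant, so

$$H(Z)=\tfrac12|\mathbb EZ|^2+H(Z-\mathbb EZ)\ge\tfrac12|\mathbb EZ|^2. \tag{4}$$

## 4 Stability of direct underdamped dynamics

Let $L(\rho,\sigma)=\iint x^\top By\,\rho(\mathrm dx)\sigma(\mathrm dy)$. With independent Brownian motions $\mathcal B^x,\mathcal B^y$, the descent–ascent dynamics are

$$\begin{aligned}
\mathrm dX_t&=V_t\,\mathrm dt,&\mathrm dV_t&=(-\gamma_xV_t-\tau X_t-B\,\mathbb EY_t)\,\mathrm dt+\sqrt{2\gamma_x\tau}\,\mathrm d\mathcal B^x_t,\\
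\mathrm dY_t&=W_t\,\mathrm dt,&\mathrm dW_t&=(-\gamma_yW_t-\tau Y_t+B^\top\mathbb EX_t)\,\mathrm dt+\sqrt{2\gamma_y\tau}\,\mathrm d\mathcal B^y_t.
\end{aligned} \tag{5}$$

Let $\mu_t,\nu_t$ be the laws of $(X_t,V_t)$ and $(Y_t,W_t)$, and let $\rho_t,\sigma_t$ be the laws of $X_t$ and $Y_t$. The entropy relative to equilibrium is

$$\mathcal H_t=D(\mu_t\mid\gamma^0\otimes g_\tau)+D(\nu_t\mid\gamma^0\otimes g_\tau).$$

Write $(a,p,b,q)=\mathbb E(X,V,Y,W)$. The idea is to treat friction and coupling as a single force on each player:

$$u=\gamma_xp+Bb,\qquad w=\gamma_yq-B^\top a. \tag{6}$$

Taking expectations in (5) gives the mean system

$$\dot a=p,\qquad \dot p=-\tau a-u,\qquad \dot b=q,\qquad \dot q=-\tau b-w. \tag{7}$$

In the coordinates $m=(a,p/\sqrt\tau,b,q/\sqrt\tau)$, we write it as $\dot m=A_Bm$. Define the quadratic form

$$\Phi(m)=\frac{\gamma_x}2\big(|p|^2+\tau|a|^2\big)+\frac{\gamma_y}2\big(|q|^2+\tau|b|^2\big)+p^\top Bb-a^\top Bq. \tag{8}$$

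The first lemma settles the means. Its proof is in Sec. A.1.

**Lemma 1 (Energy identity and threshold).** *Along (7),*

$$\dot\Phi=-|u|^2-|w|^2. \tag{9}$$

*Moreover, the following are equivalent: condition (1); positive definiteness of $\Phi$; exponential stability of (7).*

The second lemma reduces the laws to the means. Here $A_0$ is $A_B$ with $B=0$. The proof is in Sec. A.2.

**Lemma 2 (Entropy is controlled by the mean flows).** *For every $B$, every $t\ge0$, and all initial laws with $\mathcal H_0<\infty$,*

$$\mathcal H_t\le\max\big\{\|e^{tA_B}\|_{\rm op}^2,\ \|e^{tA_0}\|_{\rm op}^2\big\}\,\mathcal H_0. \tag{10}$$

Since $B=0$ always satisfies (1), Lemma 1 also handles the second norm. This gives the main theorem, whose proof is completed in Sec. A.3.

**Theorem 1.** *Condition (1) is necessary and sufficient for exponential stability of (7). When it holds, there are $C\ge1$ and $\kappa>0$, determined by $(\tau,\gamma_x,\gamma_y,B)$, such that for all initial laws with $\mathcal H_0<\infty$ and all $t\ge0$,*

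$$\mathcal H_t\le Ce^{-\kappa t}\mathcal H_0,\qquad \mathrm{NI}_\tau(\rho_t,\sigma_t)\le\big(\tau+\|B\|_{\rm op}^2/\tau\big)Ce^{-\kappa t}\mathcal H_0. \tag{11}$$

**Remark 1.** Thm. 1 of the source paper has $\mathcal E_0$ in place of $\mathcal H_0$, where $\mathcal E_0$ is $\mathcal H_0$ plus two weighted Fisher informations that are assumed finite. As $\mathcal H_0\le\mathcal E_0$, that statement follows for every choice of positive definite weights.

**Remark 2.** The factor in (10) is optimal for every $B$ and $t$, as shown in Sec. A.4. This fact is not needed for Thm. 1.

## 5 Underdamped anchored best response

### 5.1 The scheme

We now allow a general payoff $L$. The following assumptions are implied by Asm. 1–3 of the source paper.

**Assumption 1 (Convexity-concavity).** *For all laws,*

$$L(\rho',\sigma)-L(\rho,\sigma)\ge\int\tfrac{\delta L}{\delta\rho}(\rho,\sigma,\cdot)\,\mathrm d(\rho'-\rho),\qquad L(\rho,\sigma')-L(\rho,\sigma)\le\int\tfrac{\delta L}{\delta\sigma}(\rho,\sigma,\cdot)\,\mathrm d(\sigma'-\sigma).$$

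**Assumption 2 (Bounded derivatives).** *The two first functional derivatives are bounded in absolute value by $C_x,C_y$. The four second functional derivatives exist and are bounded in absolute value by $C_{xx},C_{xy},C_{yx},C_{yy}$.*

**Assumption 3 (Spatial smoothness).** *For fixed laws, $\nabla_x\frac{\delta L}{\delta\rho}$ is $L_x$-Lipschitz in $x$ and $\nabla_y\frac{\delta L}{\delta\sigma}$ is $L_y$-Lipschitz in $y$, where $L_x,L_y>0$.*

Write $z=(\rho,\sigma)$. In integrals $\langle F,z\rangle$ and in entropies, we identify $z$ with $\rho\otimes\sigma$. Mixtures of pairs are taken player by player. We only integrate functions of the form $F^x(x)+F^y(y)$, so $\langle F,z\rangle$ is affine under such mixtures. Define

$$F_z(x,y)=\frac1\tau\Big(\frac{\delta L}{\delta\rho}(z,x)-\frac{\delta L}{\delta\sigma}(z,y)\Big),\qquad \widehat z\propto e^{-F_z}\gamma^0,\qquad G(z)=D(z\mid\widehat z).$$

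Thus $\widehat z$ is the pair of Gibbs responses. Each is approximated by the sampler

$$\mathrm dX_t=V_t\,\mathrm dt,\quad \mathrm dV_t=-\big(\gamma V_t+\tau X_t+\nabla f(X_t)\big)\mathrm dt+\sqrt{2\gamma\tau}\,\mathrm d\mathcal B_t,\quad (X_0,V_0)\sim\gamma^0\otimes g_\tau. \tag{12}$$

Let $\mathcal R^T(z)$ be the pair of laws of $X_T$ for $(\gamma,f)=(\gamma_x,\frac{\delta L}{\delta\rho}(z,\cdot))$ and $(\gamma,f)=(\gamma_y,-\frac{\delta L}{\delta\sigma}(z,\cdot))$. The anchored scheme, Alg. 2 of the source paper, is

$$z_0=(\gamma^0,\gamma^0),\qquad z_{k+1}=(1-\beta)z_k+\beta\,\mathcal R^T(z_k). \tag{13}$$

### 5.2 Convergence of the scheme

Put $\ell=2(C_{xx}+C_{xy}+C_{yx}+C_{yy})/\tau$. The next two lemmas handle the outer and inner loops. They are proved in Secs. B.1 and B.2.

**Lemma 3 (One outer step).** *Under Asm. 1 and 2, let $z,\widetilde z$ be pairs with finite $H$, let $\beta\in(0,1]$, and put $\varepsilon=D(\widetilde z\mid\widehat z)$. Then $\mathrm{NI}_\tau(z)\le\tau G(z)$, and*

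$$G\big((1-\beta)z+\beta\widetilde z\big)\le(1-\beta)G(z)+\beta\big(\varepsilon+\ell\sqrt{2\varepsilon}+\ell^2\beta/2\big). \tag{14}$$

**Lemma 4 (One inner run).** *Suppose $|f|\le C_f$ and $\nabla f$ is $\Lambda$-Lipschitz, with $\Lambda>0$. Put $\pi\propto e^{-f/\tau}\gamma^0$ and $\alpha=e^{-2C_f/\tau}$. Then (12) satisfies*

$$D(\mathrm{Law}\,X_t\mid\pi)\le\frac{3C_f}\tau\exp\Big(-\frac{\tau\gamma\alpha\,t}{8(\gamma^2+\Lambda+\tau)}\Big).$$

Let

$$\lambda_{\rm kin}=\min_{i\in\{x,y\}}\frac{\tau\gamma_ie^{-2C_i/\tau}}{16(\gamma_i^2+L_i+\tau)},$$

which is the rate in the source paper. Let $C_{\rm kin}$ be any number at least $2\max\{C_x,C_y\}/\tau$. The source paper's constant of that name qualifies.

**Theorem 2 (Convergence of the anchored scheme).** *Under Asm. 1–3, there is $C_{\rm out}\ge1$, determined by $\tau$ and the bounds in Asm. 2, such that for all $\beta\in(0,1]$, $T\ge0$ and $k\ge0$,*

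$$\mathrm{NI}_\tau(z_k)\le\tau e^{-\beta k}G(z_0)+\tau C_{\rm out}\big(\beta+\sqrt{C_{\rm kin}}\,e^{-\lambda_{\rm kin}T/2}\big).$$

**Corollary 1 (Decreasing step size).** *If step $k$ uses $\beta_k=\frac2{k+2}$ and $T_k=\frac2{\lambda_{\rm kin}}\log\big(1+\sqrt{2C_{\rm kin}}(k+2)\big)$, then $\mathrm{NI}_\tau(z_K)\le8\tau C_{\rm out}/(K+1)$ for every $K\ge1$.*

Both are proved in Sec. B.3.

**Remark 3.** The original outer analysis differentiates $G$ along the segment between iterates. It therefore needs two-sided density bounds on all iterates, a Lipschitz estimate for the response map, and a separate treatment of residual terms. Lemma 3 compares the endpoints directly, and uses only the entropy error of the sampler.

## 6 Conclusion

The friction–coupling threshold is the point at which an explicit dissipated energy stops being positive definite. The same energy at zero coupling controls the fluctuations, so the bilinear theorem needs no separate hypocoercive functional. For the anchored scheme, convexity and monotonicity suffice for the outer loop.

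## Contents of the appendix

- Sec. A proves the main theorem and the optimality of (10).
- Sec. B proves the results on the anchored scheme.

## A Proofs for the bilinear game

### A.1 Proof of Lemma 1

*Proof.* By (7), the first two terms of (8) have derivative $-\gamma_xp^\top u-\gamma_yq^\top w$. The last two have derivative

$$(-\tau a-u)^\top Bb+p^\top Bq-p^\top Bq+a^\top B(\tau b+w)=-u^\top Bb+w^\top B^\top a.$$

Adding these and using (6) gives (9). Completing squares in (8) gives

$$2\Phi=\frac{|u|^2+\tau\gamma_x\gamma_y|b|^2-|Bb|^2}{\gamma_x}+\frac{|w|^2+\tau\gamma_x\gamma_y|a|^2-|B^\top a|^2}{\gamma_y}.$$

Since $(a,b,u,w)$ are linear coordinates on the state space, $\Phi$ is positive definite exactly when (1) holds.

Suppose (7) is exponentially stable. Integrating (9) gives

$$\Phi(m_0)=\int_0^\infty(|u|^2+|w|^2)\,\mathrm dt\ge0.$$

If this vanishes, then $u=w=0$ at all times. By (7), $|m_t|$ is then constant, which forces $m_0=0$. So $\Phi$ is positive definite.

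Conversely, suppose (1) holds. If $\Phi(m_1)=\Phi(m_0)$, then $u=w=0$ on $[0,1]$. On that interval, (6) and (7) give

$$0=\gamma_y\dot u=(BB^\top-\tau\gamma_x\gamma_yI)a,\qquad 0=\gamma_x\dot w=(B^\top B-\tau\gamma_x\gamma_yI)b.$$

Hence $a=b=0$ by (1), and $p=q=0$ by (6). Thus $\Phi(m_1)<\Phi(m_0)$ whenever $m_0\ne0$. The maximum $\theta$ of $\Phi(m_1)$ over the compact set $\{\Phi(m_0)=1\}$ is therefore less than $1$. By homogeneity and (9), $\Phi(m_t)\le\theta^{\lfloor t\rfloor}\Phi(m_0)$. As $\Phi$ is positive definite, this is exponential stability. □

### A.2 Proof of Lemma 2

*Proof.* The players interact only through their means. We may therefore start them independently, and they remain independent. Then $Z_t=(X_t,V_t/\sqrt\tau,Y_t,W_t/\sqrt\tau)$ has mean $m_t$ and satisfies $H(Z_t)=\mathcal H_t$.

Subtracting (7) from (5) cancels the coupling. So $\widetilde Z_t=Z_t-m_t$ solves a linear SDE with drift matrix $A_0$, whose block for player $i$ is $\left(\begin{smallmatrix}0&\sqrt\tau\\-\sqrt\tau&-\gamma_i\end{smallmatrix}\right)\otimes I$. Its noise covariance per unit time is

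$$\mathrm{diag}(0,2\gamma_xI,0,2\gamma_yI)=-(A_0+A_0^\top).$$

With $M=e^{tA_0}$, it follows that $\widetilde Z_t$ is $M\widetilde Z_0$ plus an independent centered Gaussian with covariance

$$-\int_0^te^{sA_0}(A_0+A_0^\top)e^{sA_0^\top}\,\mathrm ds=I-MM^\top.$$

In particular, $r=\|M\|_{\rm op}$ lies in $(0,1]$. Put $K=M/r$, and let $N,N'$ be standard Gaussians independent of each other and of $\widetilde Z_0$. Then

$$\widetilde Z_t\overset{\rm law}=K\big(r\widetilde Z_0+\sqrt{1-r^2}\,N\big)+(I-KK^\top)^{1/2}N',$$

because $(1-r^2)KK^\top+I-KK^\top=I-MM^\top$. The kernel $z\mapsto Kz+(I-KK^\top)^{1/2}N'$ preserves $\gamma^0$. Data processing and (3) therefore give $H(\widetilde Z_t)\le r^2H(\widetilde Z_0)$. By (4),

$$\mathcal H_t=\tfrac12|m_t|^2+H(\widetilde Z_t)\le\|e^{tA_B}\|_{\rm op}^2\cdot\tfrac12|m_0|^2+\|e^{tA_0}\|_{\rm op}^2\,H(\widetilde Z_0).$$

Using (4) again at time $0$ gives (10). □

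### A.3 Proof of Thm. 1

*Proof.* The threshold is Lemma 1. Under (1), that lemma applies to both $B$ and $0$, so the maximum in (10) is at most $Ce^{-\kappa t}$. This proves the first bound in (11).

For the second, let $\rho',\sigma'$ have means $a',b'$. By (4) and data processing,

$$\begin{aligned}
E_\tau(\rho_t,\sigma')-E_\tau(\rho',\sigma_t)&\le\tau\mathcal H_t+\Big(a_t^\top Bb'-\frac\tau2|b'|^2\Big)+\Big(-a'^\top Bb_t-\frac\tau2|a'|^2\Big)\\
&\le\tau\mathcal H_t+\frac{|B^\top a_t|^2+|Bb_t|^2}{2\tau}\le\Big(\tau+\frac{\|B\|_{\rm op}^2}\tau\Big)\mathcal H_t.
\end{aligned}$$

Take the supremum over $\rho',\sigma'$. □

### A.4 Proof of Remark 2

*Proof.* If $Z_0\sim\mathcal N(m_0,I)$, then $\mathcal H_t=\frac12|e^{tA_B}m_0|^2$. A suitable $m_0$ therefore attains the first factor in (10).

Since $M=e^{tA_0}$ is block diagonal, its norm is attained at a unit vector $e$ in one player's block. Take $Z_0=N+Rse$, where $R>0$ and $s$ is an independent uniform sign. The players are independent and centered, so $Z_t$ has the law of $N+RsMe$. For any vector $c$,

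$$\tfrac12|c|^2-\log2\le H(N+sc)\le\tfrac12|c|^2.$$

The upper bound is convexity. The lower bound holds because the mixture density is at least half of each component density. Hence $\mathcal H_t/\mathcal H_0\to\|M\|_{\rm op}^2$ as $R\to\infty$. □

## B Proofs for the anchored scheme

We use three more standard facts. For a bounded function $\Delta$ and probability laws $P,Q$, Pinsker's inequality and Hoeffding's lemma state that

$$\langle\Delta,Q-P\rangle\le\|\Delta\|_\infty\sqrt{2D(Q\mid P)},\qquad \log\int e^{-\Delta}\,\mathrm dP\le-\langle\Delta,P\rangle+\tfrac12\|\Delta\|_\infty^2. \tag{15}$$

Next, let $\Pi=\pi\otimes g_\tau$, with $\pi$ and $\alpha$ as in Lemma 4. The Gaussian log-Sobolev inequality, after bounded perturbation (Holley & Stroock, 1987) and tensorization, gives

$$\int h\log h\,\mathrm d\Pi\le\int\Big(\frac{|\nabla_xh|^2}{2\alpha h}+\frac{\tau|\nabla_vh|^2}{2h}\Big)\mathrm d\Pi \tag{16}$$

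for every smooth positive probability density $h$ with respect to $\Pi$.

### B.1 Proof of Lemma 3

*Proof.* For $z'=(\rho',\sigma')$, Asm. 1 gives

$$L(\rho,\sigma')-L(\rho',\sigma)\le\tau\langle F_z,z-z'\rangle. \tag{17}$$

Also, $D(z'\mid\widehat z)$ equals $H(z')+\langle F_z,z'\rangle$ up to a constant independent of $z'$. Hence

$$E_\tau(\rho,\sigma')-E_\tau(\rho',\sigma)\le\tau\big[D(z\mid\widehat z)-D(z'\mid\widehat z)\big]\le\tau G(z),$$

which is the first claim.

Put $z^+=(1-\beta)z+\beta\widetilde z$ and $\Delta=F_{z^+}-F_z$. Each player's law changes by a signed measure of total absolute mass at most $2\beta$, so Asm. 2 gives $\|\Delta\|_\infty\le\ell\beta$. Adding (17) for $(z,z^+)$ and for $(z^+,z)$ gives

$$0\le\langle\Delta,z^+-z\rangle=\beta\langle\Delta,\widetilde z-z\rangle.$$

Since $\widetilde z-z^+=(1-\beta)(\widetilde z-z)$, it follows that $\langle\Delta,z^+\rangle\le\langle\Delta,\widetilde z\rangle$.

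The response to $z^+$ is proportional to $e^{-\Delta}\widehat z$. Using convexity of entropy for each player, and then (15),

$$\begin{aligned}
G(z^+)&=D(z^+\mid\widehat z)+\langle\Delta,z^+\rangle+\log\int e^{-\Delta}\,\mathrm d\widehat z\\
&\le(1-\beta)G(z)+\beta\varepsilon+\langle\Delta,\widetilde z-\widehat z\rangle+\tfrac12\ell^2\beta^2\\
&\le(1-\beta)G(z)+\beta\varepsilon+\ell\beta\sqrt{2\varepsilon}+\tfrac12\ell^2\beta^2.\qquad\square
\end{aligned}$$

### B.2 Proof of Lemma 4

*Proof.* We may assume that $f$ has bounded derivatives of all orders. Indeed, mollification preserves $C_f$ and $\Lambda$ and approximates $f$ and $\nabla f$ uniformly. The targets $\pi$ then converge, the solutions of (12) converge by Gronwall's inequality, and the bound passes to the limit by lower semicontinuity.

Put $U=f+\tau|x|^2/2$ and $\omega=\sqrt{\Lambda+\tau}$, so that $\|\nabla^2U\|_{\rm op}\le\omega^2$. The generator

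$$\mathcal L=v\cdot\nabla_x-(\gamma v+\nabla U)\cdot\nabla_v+\gamma\tau\Delta_v$$

preserves $\Pi$, and its adjoint in $L^2(\Pi)$ is its conjugate by $v\mapsto-v$. Let $h_0=\mathrm d\gamma^0/\mathrm d\pi$, which depends only on $x$, and let $h_t=e^{t\mathcal L}h_0$. Then $(X_t,V_t)$ has density $h_t(x,-v)$ with respect to $\Pi$. By data processing, it suffices to bound $\mathsf E(t)=\int h_t\log h_t\,\mathrm d\Pi$.

The function $h_t$ lies between two positive constants. Its spatial derivatives are bounded locally uniformly in time, since the noise is additive and the drift has bounded derivatives. Together with the Gaussian tails of $\Pi$, this justifies the differentiations and integrations below.

Define $\xi=\nabla_vh$ and $\zeta=\omega^{-1}\nabla_xh-\xi$, and set

$$\mathsf I=\int\frac{|\xi|^2}h\,\mathrm d\Pi,\qquad \mathsf J=\int\frac{|\xi|^2+|\zeta|^2}h\,\mathrm d\Pi.$$

The chain rule and invariance of $\Pi$ give $\mathsf E'=-\gamma\tau\mathsf I$. Differentiating $\partial_th=\mathcal Lh$ gives

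$$(\partial_t-\mathcal L)\xi=(\omega-\gamma)\xi+\omega\zeta,\qquad(\partial_t-\mathcal L)\zeta=\big(\gamma-\omega-\omega^{-1}\nabla^2U\big)\xi-\omega\zeta.$$

The function $\varphi(h,\xi,\zeta)=(|\xi|^2+|\zeta|^2)/h$ is convex. So, with $\Psi=(h,\xi,\zeta)$, we have $\nabla\varphi(\Psi)\cdot\mathcal L\Psi\le\mathcal L[\varphi(\Psi)]$, and the right side integrates to zero. Therefore

$$\begin{aligned}
\mathsf J'&\le\int\nabla\varphi(\Psi)\cdot(\partial_t-\mathcal L)\Psi\,\mathrm d\Pi\\
&\le2\int\frac{(\omega-\gamma)|\xi|^2+(\gamma+\omega)|\xi||\zeta|-\omega|\zeta|^2}h\,\mathrm d\Pi\le-\omega\mathsf J+\Big(4\omega+\frac{\gamma^2}\omega\Big)\mathsf I.
\end{aligned}$$

The last step uses $2(\gamma+\omega)|\xi||\zeta|\le\omega|\zeta|^2+(\gamma+\omega)^2|\xi|^2/\omega$.

Choose $\eta=\gamma\tau\omega/(4\omega^2+\gamma^2)\le\tau/4$. The $\mathsf I$ terms cancel, leaving $(\mathsf E+\eta\mathsf J)'\le-\eta\omega\mathsf J$. Since $\nabla_xh=\omega(\xi+\zeta)$ and $\tau\le\omega^2/\alpha$, (16) gives $\mathsf E\le3\omega^2\mathsf J/(2\alpha)$. Hence $\mathsf E+\eta\mathsf J\le2\omega^2\mathsf J/\alpha$, and $\mathsf E+\eta\mathsf J$ decays exponentially at rate at least

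$$\frac{\eta\alpha}{2\omega}=\frac{\tau\gamma\alpha}{2(4\omega^2+\gamma^2)}\ge\frac{\tau\gamma\alpha}{8(\gamma^2+\Lambda+\tau)}.$$

It remains to bound the initial value. As $|\log h_0|\le2C_f/\tau$, we have $\mathsf E(0)\le2C_f/\tau$. The descent inequality $f(x-\nabla f(x)/\Lambda)\le f(x)-|\nabla f(x)|^2/(2\Lambda)$ gives $|\nabla f|^2\le4\Lambda C_f$. Thus

$$\eta\mathsf J(0)=\frac\eta{\tau^2\omega^2}\int|\nabla f|^2\,\mathrm d\gamma^0\le\frac{C_f}\tau.\qquad\square$$

### B.3 Proof of Thm. 2 and Cor. 1

*Proof.* Put $c_0=3(C_x+C_y)/\tau\le3C_{\rm kin}$. Applying Lemma 4 to each player gives

$$\varepsilon:=D\big(\mathcal R^T(z_k)\mid\widehat{z_k}\big)\le c_0e^{-2\lambda_{\rm kin}T}.$$

In particular,

$$\varepsilon+\ell\sqrt{2\varepsilon}\le(\sqrt{c_0}+\sqrt2\,\ell)\sqrt\varepsilon\le(\sqrt{3c_0}+\sqrt6\,\ell)\sqrt{C_{\rm kin}}\,e^{-\lambda_{\rm kin}T/2}.$$

Set $C_{\rm out}=\max\{1,\ \ell^2/2,\ \sqrt{3c_0}+\sqrt6\,\ell\}$ and $G_k=G(z_k)$. Lemma 3 gives

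$$G_{k+1}\le(1-\beta)G_k+\beta C_{\rm out}\big(\beta+\sqrt{C_{\rm kin}}\,e^{-\lambda_{\rm kin}T/2}\big). \tag{18}$$

Iterating (18), and using $(1-\beta)^k\le e^{-\beta k}$ and $\mathrm{NI}_\tau\le\tau G$, proves Thm. 2.

Under the schedule of Cor. 1, $\sqrt{C_{\rm kin}}\,e^{-\lambda_{\rm kin}T_k/2}\le\beta_k$. Multiplying (18) by $(k+1)(k+2)$ then gives

$$(k+1)(k+2)G_{k+1}\le k(k+1)G_k+8C_{\rm out}.$$

Summing over $0\le k<K$ yields $G_K\le8C_{\rm out}/(K+1)$, and the corollary follows. □
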